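# False Roots of the Tangent Likelihood Equation in Gaussian-Design Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a ball around the true regression coefficient contains only one root of the unpenalized tangent likelihood equation. We consider $n$ observations, $d$ Gaussian covariates, independent symmetric unimodal errors and a fixed scale. First let $n/d\to\infty$. For sub-Gaussian errors and $d\ge2$, the nearest false root lies at distance $(1+o_P(1))\,In/\{(d-1)\ln(n/d)\}$, with an explicit constant $I$. For errors with tail index $\alpha$ and $d\to\infty$, the distance is $(n/d)^{\gamma+o_P(1)}$, where $\gamma=1/(3-\alpha)$ for $\alpha\le1$, $\gamma=1/2$ for $1\le\alpha\le2$, and $\gamma=1-1/\alpha$ for $\alpha\ge2$. In both cases, exponentially many roots appear just beyond this distance. Finally, we take $d$ proportional to $n$, standard normal errors and the first-order tangent likelihood. The root near the truth then splits into exponentially many local maximizers at a ratio $d/n$ that is asymptotic to $1/\{2\ln(1/t)\}$ as the tuning parameter $t$ tends to zero.

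## 1 Introduction

Regression estimators that give gross outliers almost no weight have nonconvex objectives. Their estimating equations can have many roots, and the usual theory describes only the root near the truth. To use such an estimator safely, one needs to know where the other roots are.

Consider the model $y_i=\mathbf x_i^T\beta_0+\epsilon_i$, $i=1,\dots,n$, with $\beta_0\in\mathbb R^d$. The maximum tangent likelihood estimator (MTE) of Qin, Li, Li and Yu (2017) maximizes $\sum_i\ln_t\varphi(y_i-\mathbf x_i^T\beta)$. Here $\varphi$ is the standard normal density, and $\ln_t$ equals $\ln$ above $t$ and its Taylor polynomial of order $p$ at $t$ below $t$. The stationary points solve the tangent likelihood equation

$$\sum_{i=1}^n\psi(y_i-\mathbf x_i^T\beta)\,\mathbf x_i=0,\qquad \psi(u)=u\big\{1-(1-\varphi(u)/t)_+^p\big\}.\tag{1.1}$$

The limit $t\to0$ is least squares. The case $p=1$, $t\ge\varphi(0)$ is the exponential squared loss of Wang et al. (2013).

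Qin et al. state their high-dimensional error bound for penalized solutions in a small ball around $\beta_0$, and they recommend a robust starting value to avoid other local maxima. We ask how far from $\beta_0$ one must go before (1.1) has a second root, and how the answer depends on $t$ and on the errors.

Multiple roots have been studied from several directions. Reeds (1985) counted the false roots of the Cauchy location likelihood, and Krivulin (2012) counted the local minima of least median of squares. Loh (2017) controlled the stationary points of penalized robust regression within a constant radius of the truth. The closest work is that of Mei, Bai and Montanari (2018) and Montanari and Saeed (2026). The former prove uniqueness in a fixed ball, for smooth losses and sub-Gaussian designs, when $n\ge Cd\ln d$ with $C$ depending on the radius. The latter give sufficient conditions on a fixed ratio $n/d$ for the landscape to trivialize in a bounded region, with Tukey regression as an example. To our knowledge, the size of the uniqueness region has not been determined for a redescending regression M-estimator, even in order of magnitude.

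In this paper, we give matching upper and lower bounds for Gaussian designs and symmetric unimodal errors. They allow $n/d$ to grow arbitrarily slowly. For sub-Gaussian errors we find the radius with its exact constant. For polynomial tails and $d\to\infty$ we find its exponent, which equals $1/2$ on the whole range from Cauchy to $t(2)$ errors. For normal errors and $p=1$ we also find two opposite effects of the tuning parameter. Lowering $t$ pushes the remote roots outward, but it also lowers the ratio $d/n$ at which the central root breaks up.

Section 2 gives the assumptions and treats bounded regions. Section 3 locates the nearest false root. Section 4 concerns the tuning parameter and initial values, and Section 5 concludes. All proofs are in the supplementary materials that follow.

## 2 The Tangent Likelihood Equation

### 2.1 Setting and Motivations

Fix $t>0$ and an integer $p\ge1$. The working scale is nonrandom and normalized to one. We make the following assumptions.

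**A1.** The $\mathbf x_i$ are i.i.d. $N(0,\mathbf I_d)$ and independent of the errors.

**A2.** The $\epsilon_i$ are i.i.d. with a fixed density that is even and nonincreasing on $(0,\infty)$.

A design covariance $\Sigma$ is covered by measuring distance as $\|\Sigma^{1/2}(\beta-\beta_0)\|$. Write $\nu=n/d$ and $\Delta=\beta-\beta_0$, and let $\mathbb B(R)=\{\|\Delta\|\le R\}$. "With high probability" means with probability tending to one.

The score $\psi$ is odd and Lipschitz, and $u\psi(u)>0$ for $u\neq0$. Its derivative is positive and continuous near zero and has at most two jumps, where we give it a one-sided value. Moreover,

$$|\psi(u)|+|\psi'(u)|\le Ce^{-u^2/4}.\tag{2.1}$$

Let $\rho(u)=\int_0^u\psi$. The MTE minimizes $\mathcal L(\Delta)=\sum_i\rho(\mathbf x_i^T\Delta-\epsilon_i)$. A *local maximizer* always means one of the tangent likelihood, that is, a local minimizer of $\mathcal L$. Every root of (1.1) is a zero of the radial derivative

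$$D(\Delta)=\Delta^T\nabla\mathcal L(\Delta)=\sum_{i=1}^n\xi(\mathbf x_i^T\Delta,\epsilon_i),\qquad \xi(a,\epsilon)=a\,\psi(a-\epsilon).$$

**Lemma 1.** *Assume A2. Let $\mu(R)=\mathbb E\,\xi(a,\epsilon)$, where $a\sim N(0,R^2)$ is independent of $\epsilon$. Then $R\mu(R)$ is positive, increasing and bounded on $(0,\infty)$. Also $\mathbb E\psi'(\epsilon)>0$.*

Thus the population equation has no false root, and every false root is caused by sampling. At distance $R$, only about $n/R$ observations receive appreciable weight. A false root requires a direction in which these observations are atypical.

### 2.2 Asymptotic Properties in a Bounded Region

**Proposition 1.** *Assume A1, A2 and $\nu\to\infty$, and fix $R_0>0$. With high probability, $\mathbb B(R_0)$ contains exactly one root $\tilde\beta$. It is a local maximizer, and $\|\tilde\beta-\beta_0\|\to0$ in probability.*

This is a Gaussian-design version of the result of Mei et al. (2018) that allows jumps in $\psi'$ and needs no logarithmic factor. We call every other root *false*, and write $\mathcal R_n$ for the distance from $\beta_0$ to the set of false roots.

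## 3 Distance to the Nearest False Root

### 3.1 Sharp Threshold under Light-Tailed Errors

For sub-Gaussian errors, define

$$I=\frac1{\sqrt{2\pi}}\max_{\lambda\ge0}\int_{\mathbb R}\Big\{1-e^{-\lambda u\psi(u)}\,\mathbb Ee^{-\lambda\psi(u)\epsilon}\Big\}du,\qquad R_n=\frac{I\,n}{(d-1)\ln\nu}.\tag{3.1}$$

**Theorem 1 (Sharp radius).** *Assume A1 and A2 with sub-Gaussian errors, $d\ge2$ and $\nu\to\infty$. Then $0<I<\infty$, and each of the following holds with high probability.*

*(a) For fixed $\kappa\in(0,1)$, the ball $\mathbb B(\kappa R_n)$ contains exactly one root.*

*(b) For fixed $\kappa>1$ and $\eta>0$, it contains at least $\nu^{(d-1)(1-1/\kappa-\eta)}$ roots.*

*(c) For a sufficiently large constant $\kappa$, it contains at least $\nu^{(d-1)/2}$ local maximizers.*

*In particular, $\mathcal R_n/R_n\to1$ in probability.*

Equivalently, uniqueness in a large ball of radius $R$ has a sharp threshold at $n/(d-1)\sim R\ln R/I$. The dimension may be fixed or may grow at any rate $o(n)$.

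The formula balances two quantities. In a given direction, $D$ has the wrong sign with probability about $e^{-In/R}$. There are about $R^{d-1}$ directions that select substantially different observations.

### 3.2 Exponents under Heavy-Tailed Errors

For $\alpha\ge0$, define

$$\gamma(\alpha)=\begin{cases}1/(3-\alpha),&0\le\alpha\le1,\\ 1/2,&1\le\alpha\le2,\\ 1-1/\alpha,&\alpha\ge2.\end{cases}$$

**Theorem 2 (Heavy tails).** *Assume A1, A2 and $\nu\to\infty$, and write $\gamma=\gamma(\alpha)$.*

*(a) Suppose $P(|\epsilon|>u)\le Cu^{-\alpha}$ for $u\ge1$, with $\alpha\ge0$. With high probability, $\mathbb B(\nu^{\gamma}/\ln^2\nu)$ contains exactly one root.*

*(b) Suppose $P(|\epsilon|>u)\asymp u^{-\alpha}$ for $u\ge1$, with $\alpha>0$, and $d\to\infty$. For each $\eta>0$, with high probability $\mathbb B(\nu^{\gamma+\eta})$ contains at least $\nu^{\gamma d}$ local maximizers.*

*Under the conditions of (b), $\ln\mathcal R_n/\ln\nu\to\gamma$ in probability.*

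The case $\alpha=0$ of (a) imposes no tail condition. Hence every law in A2 gives a uniqueness radius of at least $\nu^{1/3}/\ln^2\nu$. By (b), no exponent larger than $1/3$ holds for all such laws.

The three ranges have different causes.

- For $\alpha<1$, false roots come from fluctuations among many outliers of size $R$.
- For $1<\alpha<2$, they come from fitting roughly $d$ such outliers. The pull $dR$ of these outliers overcomes the mean $n/R$ of $D$ at $R=\sqrt\nu$, whatever the value of $\alpha$.
- For $\alpha>2$, the $d$ largest errors have typical size only $\nu^{1/\alpha}$, and the balance becomes $d\nu^{1/\alpha}=n/R$.

## 4 Tuning Parameter and Algorithm

### 4.1 Choice of Tuning Parameter $t$

In this subsection $p=1$ and the errors are $N(0,1)$. Write $t=\varphi(r)$ with $r>0$. Residuals in $[-r,r]$ then receive full weight, and $r^2=2\ln(1/t)-\ln(2\pi)$.

**Proposition 2.** *As $t\to0$, $I=\sqrt{2/\pi}\;r-1+o(1)$.*

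A small $t$ therefore keeps the remote roots away. However, $\psi'$ drops from $1$ to $1-r^2$ at $\pm r$. A single observation with leverage above $1/r^2$ can then make the loss nonconvex, and the average leverage is $d/n$.

**Theorem 3 (Splitting of the central root).** *Assume A1, $N(0,1)$ errors and $p=1$. Fix $R_0>0$ and a positive $\kappa\ne1$. There is $r_0(\kappa,R_0)$ such that, for each fixed $r\ge r_0$, the following holds with high probability as $n\to\infty$.*

*(a) If $\kappa<1$ and $d/n\le\kappa/r^2$, then $\mathbb B(R_0)$ contains exactly one root.*

*(b) If $\kappa>1$ and $d/n\to\kappa/r^2$, then $\mathbb B(R_0)$ contains at least $\exp(c\,tn/r)$ local maximizers, where $c>0$ depends only on $\kappa$.*

Qin et al. observe that their restricted curvature bound improves as $t$ decreases. Theorem 3 shows an effect in the other direction. The closer MTE is to least squares, the more observations per coefficient it needs for a unique local maximizer, even on clean data.

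### 4.2 Choice of Initial Values

The proofs of Theorems 1(a) and 2(a) show that $\mathcal L$ is strongly convex on a small ball and that $D>0$ on the rest of the stated ball. Along the gradient flow of $\mathcal L$, the derivative of $\|\Delta\|^2$ is $-2D$. The flow therefore converges to $\tilde\beta$ from every starting point in the stated ball, including points chosen from the data. With Cauchy errors, for example, starting at zero succeeds with high probability whenever $\|\beta_0\|\le\sqrt\nu/\ln^2\nu$.

## 5 Conclusion

For Gaussian designs and symmetric unimodal errors, we have located the nearest false root of the tangent likelihood equation as $n/d\to\infty$. The answer has an exact constant for sub-Gaussian errors, and an exact exponent for polynomial tails in growing dimension. For normal errors, $p=1$ and small $t$, we have also found the ratio $d/n$ at which the central root splits. The results do not cover the penalized estimator or an estimated scale. Theorem 1 locates the nearest false local maximizer only up to a constant factor.

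## Supplementary Materials

Constants $c,C$ do not depend on $n,d,R$. In S.1–S.4 they may depend on $\psi$, the error law and other fixed parameters. We use Bernstein's inequality, concentration on the sphere, and two standard facts.

- The sphere $S^{d-1}$ has a $\delta$-net with at most $2d(1+2/\delta)^{d-1}$ points.
- With probability at least $1-2e^{-x^2/2}$, a $k\times d$ standard Gaussian matrix has all its singular values within $\sqrt d+x$ of $\sqrt k$.

We write $\mathbf X$ for the design matrix.

### S.1 Preliminary Results

**Proof of Lemma 1.** By Khinchine's representation, $\epsilon=LU$, with $U$ uniform on $[-1,1]$ and $L>0$ independent of $U$. The function $K=\rho(\infty)-\rho$ is even, integrable and strictly decreasing in $|u|$. Put

$$\bar\psi(a)=\mathbb E\psi(a-\epsilon)=\mathbb E\,\frac{K(a-L)-K(a+L)}{2L}.$$

Then $a\bar\psi(a)>0$ for $a\ne0$, and $\int a\bar\psi(a)\,da=\int K$ by Tonelli's theorem. The first claim follows from $R\mu(R)=\int a\bar\psi(a)\varphi(a/R)\,da$. Finally, $\mathbb E\psi'(\epsilon)=\mathbb E\{\psi(L)/L\}>0$. ∎

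The next lemma is the standard chaining bound for Bernstein increments.

**Lemma 2.** *Let $F_1,\dots,F_n$ be i.i.d. integrable, locally Lipschitz random functions on a convex subset of $\mathbb R^k$ of diameter $\varrho$. Suppose that every unit directional derivative, at every point, satisfies $n\mathbb E|\partial F_1|^j\le j!\,VB^{j-2}$ for all $j\ge2$. Then, with probability at least $1-e^{-x}$, the oscillation of $\sum_i(F_i-\mathbb EF_i)$ is at most*

$$C\varrho\big\{\sqrt{V(k+x)}+B(k+x)\big\}.$$

*Proof.* By Jensen's inequality, difference quotients satisfy the same moment bound. For $l\ge0$, take a $2^{-l}\varrho$-net with at most $(3\cdot2^l)^k$ points, using a single point for $l=0$. Link each point to a nearest point of the preceding net. Apply Bernstein's inequality at level $x+Ckl$, and take a union bound. For all $l\geq1$, all increments along links of level $l$ are then at most $C2^{-l}\varrho\{\sqrt{V(x+kl)}+B(x+kl)\}$. Sum over $l$. ∎

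**Proof of Proposition 1.** The summands of $D$ have sub-exponential directional derivatives on $\mathbb B(R_0)$. Lemma 2 with $V=Cn$, $B=C$ and $x=\sqrt n$ gives $D(\Delta)/n=\mu(\|\Delta\|)+o_P(1)$ uniformly. Thus, for each fixed $\varrho\in(0,R_0)$, with high probability $D>0$ on $\varrho\le\|\Delta\|\le R_0$. The minimum of $\mathcal L$ over $\mathbb B(\varrho)$ is then attained in the interior.

By Lemma 1, there is a bounded even Lipschitz function $\chi\le\psi'$ with $\mathbb E\chi(\epsilon)>0$. For $T>0$,

$$\psi'(\mathbf x^T\Delta-\epsilon)(\mathbf x^Tv)^2\ge\chi(\mathbf x^T\Delta-\epsilon)\min\{(\mathbf x^Tv)^2,T\}-\|\psi'\|_\infty\{(\mathbf x^Tv)^2-T\}_+ .$$

Choose $T$ large and then $\varrho$ small. The right side has mean at least $c>0$ for $\|v\|=1$ and $\|\Delta\|\le\varrho$. Its derivatives in $(\Delta,v)$ are sub-exponential for $\|v\|\le1$, so Lemma 2 applies again. Hence $\mathcal L$ is strongly convex on $\mathbb B(\varrho)$ with high probability. This gives uniqueness, and consistency follows because $\varrho$ can be arbitrarily small. ∎

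### S.2 A Planting Lemma

To find false roots, we change the law of the data so that a root is likely near a direction $e$. We then show that the change is undetectable when $e$ is random. This is the planting method of Achlioptas and Coja-Oghlan (2008) and Krzakala and Zdeborová (2009). Matching low moments along a hidden direction follows Diakonikolas, Kane and Stewart (2017).

For a unit vector $e$ and $R\ge1$, write

$$a=R\,e^T\mathbf x,\qquad z=\mathbf x-(e^T\mathbf x)e,\qquad m=n/R.$$

Let $g=g_n(a,\epsilon)\ge-1+c$ be a bounded function that vanishes for $|a|>R$. Put $\pi(\epsilon)=\mathbb E(|g|\mid\epsilon)$, and suppose that $\sup\pi\to0$. Define

$$h=g-\{c_0(\epsilon)+c_1(\epsilon)a/R\}\mathbb 1\{|a|\le R\},\tag{S.1}$$

where $c_0,c_1$ are chosen so that $\mathbb E(h\mid\epsilon)=\mathbb E(ah\mid\epsilon)=0$. Then $|c_0|+|c_1|\le C\pi$, so $1+h>0$ for large $n$. Let $Q_e$ have density $L_e=\prod_i\{1+h(a_i,\epsilon_i)\}$ relative to the true law $P$. Under $Q_e$, the observations are i.i.d., the errors keep their law, and $z$ remains standard normal on $e^\perp$ and independent of $(a,\epsilon)$.

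**Lemma 3.** *Let $d\ge2$ and $\nu\to\infty$. Let $\mathcal Z$ be the set of nonzero roots $\Delta$, or of nonzero local maximizers, in a given ball centered at zero. Fix $0<\omega_1<\omega_2$, and suppose $\nu\,\mathbb E\pi^2\le\nu^{-\omega_2}$. Suppose that the following event $E_e$ has $Q_e$-probability tending to one:*

*$L_e\le\nu^{\omega_1(d-1)}$, and some point of $\mathcal Z$ makes an angle with $e$ whose sine is at most $1/R$.*

*Then $|\mathcal Z|\ge\frac12(R\nu^{-\omega_1})^{d-1}$ with high $P$-probability.*

*Proof.* Let $e,e'$ be independent uniform directions at angle $\vartheta$. The variable $\sin^2\vartheta$ has the Beta$(\frac{d-1}2,\frac12)$ law, which stochastically dominates Beta$(\frac{d-1}2,1)$. The moments of $d\cos^2\vartheta$ are at most those of $\chi_1^2$. Therefore

$$P(\sin\vartheta\le\delta)\le\delta^{d-1},\qquad \mathbb Ee^{xd\cos^2\vartheta}\le(1-2x)^{-1/2}\quad(0\le x<\tfrac12).\tag{S.2}$$

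Let $Y$ be the average of $L_e\mathbb 1_{E_e}$ over $e$. By rotation invariance, $\mathbb EY=Q_e(E_e)\to1$.

The density of $(e^T\mathbf x,e'^T\mathbf x)$ relative to two independent standard normals is

$$p_\vartheta(y,y')=\frac1{\sin\vartheta}\exp\Big\{\frac{y'^2}2-\frac{(y'-y\cos\vartheta)^2}{2\sin^2\vartheta}\Big\}.$$

For $|y|,|y'|\le1$, we have $|p_\vartheta-1-yy'\cos\vartheta|\le C\cos^2\vartheta/\sin\vartheta$. This follows from Taylor's theorem when $|\cos\vartheta|\le1/2$, and from $p_\vartheta\le C/\sin\vartheta$ otherwise. Since $h$ is conditionally orthogonal to $1$ and $a$, and $\mathbb E(|h|\mid\epsilon)\le C\pi$, we obtain

$$\mathbb E(L_eL_{e'})\le\exp\{Cd\,\nu^{-\omega_2}\cos^2\vartheta/\sin\vartheta\}.$$

Put $\delta=\nu^{-(\omega_1+\omega_2)/2}$. By (S.2), pairs with $\sin\vartheta>\delta$ contribute at most $1+o(1)$ to $\mathbb EY^2$. For the other pairs, use $\mathbb E(L_e\mathbb 1_{E_e}L_{e'})\le\nu^{\omega_1(d-1)}$. They contribute at most $(\nu^{\omega_1}\delta)^{d-1}\to0$.

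Thus $Y\to1$ in probability. When $Y\ge1/2$, the directions for which $E_e$ holds have measure at least $\frac12\nu^{-\omega_1(d-1)}$. By (S.2), each point of $\mathcal Z$ accounts for measure at most $R^{-(d-1)}$. ∎

### S.3 Proof of Theorem 1

Write $\langle F\rangle=\varphi(0)\,\mathbb E\int F(a,\epsilon)\,da$. Substituting $u=a-\epsilon$ shows that $I=\max_{\lambda\ge0}\langle1-e^{-\lambda\xi}\rangle$.

Since $|\xi|\le C(1+|\epsilon|)e^{-u^2/8}$, the function being maximized is finite, smooth and concave. It vanishes at zero, where its slope is $\varphi(0)\int u\psi>0$. It tends to $-\infty$, because $\xi<0$ when $a$ lies strictly between $0$ and $\epsilon$. So $0<I<\infty$, and the maximum is attained at some $\lambda_*>0$. With $\Lambda_*=e^{-\lambda_*\xi}$ and $\mathcal C(\Lambda)=\langle\Lambda\ln\Lambda-\Lambda+1\rangle$, we have

$$\langle\Lambda_*\xi\rangle=0,\qquad\mathcal C(\Lambda_*)=I.\tag{S.3}$$

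*Local coordinates.* For $\theta=(s,b)\in\mathbb R\times e^\perp$ with $\|\theta\|\le1/2$, put

$$\Delta(\theta)=(1+s)Re+b,\qquad\tilde{\mathbf x}=(a,z),\qquad u_\theta=a-\epsilon+\theta^T\tilde{\mathbf x}.$$

Consider the functions $\xi(\mathbf x^T\Delta(\theta),\epsilon)$ and $\psi(u_\theta)v^T\tilde{\mathbf x}$, with $\|v\|\le1$. We have $|a|\le2(|u_\theta|+|\epsilon|+|b^Tz|)$. By (2.1), each unit directional derivative in $(\theta,v)$ is therefore at most $Ce^{-u_\theta^2/8}U^2$, where $U$ is a function of $(\epsilon,z)$ with bounded sub-Gaussian norm. Given $(\epsilon,z)$, the variable $u_\theta$ has density at most $1/R$. Hence both functions satisfy

$$n\mathbb E|\partial F|^j\le j!\,C^jm\qquad(j\ge1).\tag{S.4}$$

**Part (a).** Fix $I_1\in(\kappa I,I)$. By dominated convergence, $R\,\mathbb E(1-e^{-\lambda_*\xi})\to I$ as $R\to\infty$. So there are $R_0\geq1$ and $\zeta>0$ such that, for $R\ge R_0$,

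$$P\{D(Re)\le\zeta m\}\le\exp\{\lambda_*\zeta m-n\mathbb E(1-e^{-\lambda_*\xi})\}\le e^{-I_1m}.$$

For $R\le\kappa R_n$ and large $n$, we have $m\ge(d-1)\ln\nu/(\kappa I)\ge d$. Apply Lemma 2 with $x=I_1m$, and use (S.4) with $j=1$ for the mean. The oscillation of $D$ on the cell $\{\Delta(\theta):\|\theta\|\le\varrho\}$ is then at most $C\varrho m$, except with probability $e^{-I_1m}$. Fix $\varrho$ with $C\varrho<\zeta$. Then $D>0$ on the cell, except with probability at most $2\nu^{-(d-1)I_1/(\kappa I)}$.

Use the radii $R=R_0(1+\varrho/4)^l\le\kappa R_n$ and, for each of them, a $\varrho/(4R)$-net of directions. The resulting cells cover $R_0\le\|\Delta\|\le\kappa R_n$. Their number is at most $Cd(C\nu)^{d-1}\ln\nu=\nu^{(d-1)(1+o(1))}$. Since $I_1>\kappa I$, a union bound and Proposition 1 prove (a).

**Parts (b) and (c).** Call $\Lambda(a,\epsilon)$ *admissible* if it is bounded, is bounded away from zero, equals one outside a bounded set, and satisfies

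$$\langle\Lambda\xi\rangle=0,\qquad H_1:=\langle\Lambda a^2\psi'(a-\epsilon)\rangle\ne0,\qquad H_2:=\langle\Lambda\psi'(a-\epsilon)\rangle\ne0.$$

*Step 1: admissible functions.* Let $S$ be a small square around the origin of the $(a,\epsilon)$-plane, on which $\psi'(a-\epsilon)$ is continuous and positive and the error density is positive. The functions $\xi$, $a^2\psi'(a-\epsilon)$ and $\psi'(a-\epsilon)$ are linearly independent on $S$, as one sees by first setting $a=\epsilon$. Their Gram matrix is thus invertible. So any small change in the three averages above can be produced by a uniformly small change of $\Lambda$ on $S$.

Replace $\Lambda_*$ by one outside a large square and make such a correction. By (S.3), this gives admissible functions with $\mathcal C(\Lambda)$ arbitrarily close to $I$.

There is also an admissible $\Lambda$ with $H_1,H_2>0$. To obtain it, start from $\Lambda=1$ and add large constants on $S\cap\{\xi>0\}$ and $S\cap\{\xi<0\}$, balanced so that $\langle\Lambda\xi\rangle=0$.

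*Step 2: the likelihood ratio.* Fix an admissible $\Lambda$ and a constant $\kappa'>\mathcal C(\Lambda)/I$. Take $R=\kappa'R_n$ and $g=\Lambda-1$. Then $\pi\le C/R$, so every $\omega_2<1$ is allowed in Lemma 3. Also $h=g+O(1/R)$ and $m=(d-1)\ln\nu/(\kappa'I)$. Under $Q_e$, the variable $\ln L_e$ has mean

$$n\mathbb E\{(1+h)\ln(1+h)-h\}=m\{\mathcal C(\Lambda)+o(1)\}$$

and variance $O(m)$. So the bound on $L_e$ in Lemma 3 holds for every $\omega_1>\mathcal C(\Lambda)/(\kappa'I)$.

*Step 3: the planted root.* The gradient of $\mathcal L(\Delta(\theta))$ is $G(\theta)=\sum_i\psi(u_{\theta,i})\tilde{\mathbf x}_i$. Since $1+h$ is bounded, (S.4) also holds under $Q_e$. As $d=o(m)$, Lemma 2 gives $\sup_\theta\|G-\mathbb E_{Q_e}G\|=o_P(m)$.

By Gaussian integration by parts in $z$, the mean $m^{-1}\mathbb E_{Q_e}G(\theta)$ equals

$$\bar G(\theta)=\big(\langle\Lambda a\,\mathbb E_z\psi(u_\theta)\rangle,\ b\,\langle\Lambda\,\mathbb E_z\psi'(u_\theta)\rangle\big)$$

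up to a uniform error $o(1)$. Moreover, $\bar G(\theta)=\mathbf H\theta+o(\|\theta\|)$ as $\theta\to0$, where $\mathbf H=\operatorname{diag}(H_1,H_2\mathbf I_{d-1})$. Both statements follow by dominated convergence, with envelope $C(1+a^2)(\mathbb 1\{|a|\le4|\epsilon|\}+e^{-ca^2})$. They are uniform in $d$, because the averages depend on $\theta$ only through $s$ and $\|b\|$.

Hence, for each small fixed $\varrho$, with high $Q_e$-probability,

$$\sup_{\|\theta\|\le\varrho}\|G(\theta)/m-\mathbf H\theta\|\le\tfrac12\varrho\min(|H_1|,|H_2|).$$

The map $\theta\mapsto\theta-\mathbf H^{-1}G(\theta)/m$ then sends this ball into itself, and Brouwer's theorem gives a root. If $H_1,H_2>0$, then $\theta^TG(\theta)>0$ on the boundary, so the ball contains a local minimizer of $\mathcal L$. In either case the point found has norm at most $(1+\varrho)R+1$, and its angle with $e$ has sine at most $1/R$.

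*Step 4: counting.* Since $R=\nu^{1-o(1)}$, Lemma 3 yields at least $\nu^{(d-1)(1-\omega_1-o(1))}$ such points. For (b), take $\kappa'$ slightly below $\kappa$, $\varrho$ small, $\mathcal C(\Lambda)$ close to $I$, and $\omega_1$ close to $1/\kappa$. For (c), take $H_1,H_2>0$, and take $\kappa'$ so large that $\omega_1=1/3$ is allowed. ∎

### S.4 Proof of Theorem 2

By unimodality, the error density at $u$ is at most $P(|\epsilon|>|u|/2)/|u|$. Splitting according to whether $|\epsilon|\geq|a|/2$ gives, for nonrandom $a$,

$$\mathbb Ee^{-(a-\epsilon)^2/4}\le C(1+|a|)^{-1-\alpha}.\tag{S.5}$$

**Part (a).** By Proposition 1, it suffices to prove $D>0$ for $1\le R=\|\Delta\|\le\nu^\gamma/\ln^2\nu$. By Lemma 1, $\mathbb ED\ge cn/R$.

With high probability, $\|\mathbf X\|_{\rm op}\le2\sqrt n$. On this event, $D$ and all its subsums are $Cn\nu$-Lipschitz on the annulus. It is therefore enough to prove a lower bound $cn/R$ on a $\nu^{-3}$-net, which has at most $e^{Cd\ln\nu}$ points.

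If $\alpha<2$, then (S.5) gives $\mathbb E|\xi|^j\le j!\,C^jR^{j-1-\alpha}$ for $j\ge2$. By Bernstein's inequality, with high probability every net point satisfies

$$|D-\mathbb ED|\le C\big\{\sqrt{nR^{1-\alpha}d\ln\nu}+Rd\ln\nu\big\}=o(n/R).$$

The last step uses $\gamma=\min\{1/(3-\alpha),1/2\}$. The case $\alpha=2$ follows from the case $\alpha=1$.

If $\alpha>2$, put $A=\nu^{1/\alpha}$. Since $|\xi|\le C(1+|\epsilon|)$, the observations with $|\epsilon_i|>A$ contribute $O_P(nA^{1-\alpha})=O_P(dA)$ to $D$, uniformly in $\Delta$. The remaining sum has mean at least $cn/R$, because $\mathbb E(|\xi|\mid\epsilon)\le C(1+|\epsilon|)/R$. Its summands are bounded by $CA$ and have variance at most $C/R$. Its deviation on the net is thus at most $C\{\sqrt{(n/R)d\ln\nu}+Ad\ln\nu\}$. All these errors are $o_P(n/R)$, uniformly on the annulus.

**Part (b).** Let $\eta>0$ be small enough, depending on $\alpha$, and put $R=\nu^{\gamma+\eta}$. It suffices to find the local maximizers in $\mathbb B(2R)$. Fix $C_0>1$ such that $P(A<|\epsilon|\le C_0A)\asymp A^{-\alpha}$ for $A\geq1$. Set

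$$A=\begin{cases}R/(2C_0),&\alpha<2,\\ \nu^{1/\alpha-\eta/2},&\alpha\ge2,\end{cases}\qquad \ell=\min(d,\ln\nu)^{1/7},\qquad M=\max(d,mA^{-\alpha}),$$

$$N_0=\ell^3\sqrt{md},\qquad N_1=\sqrt{Md}/\ell.$$

Then $\ell\to\infty$ and

$$N_0=o(m),\qquad N_1\le M\le m\le A^2M,\qquad m=o(N_1A).\tag{S.6}$$

For the last relation, note that $A\sqrt{Md}/m$ is at least $c\max\{R^2/\nu,(R^{3-\alpha}/\nu)^{1/2}\}$ when $\alpha<2$. When $\alpha\ge2$, we have $m=dA\nu^{-\eta/2}$ and $M=d$.

*Step 1: the planted law.* Choose $\zeta\in(0,1)$ such that $\psi'\ge c$ on $[-18C_0\zeta,18C_0\zeta]$. Let $\pi(\epsilon)$ equal a constant $\pi_0$ on $\{|\epsilon|\le1\}$, a constant $\pi_1$ on $\{A<|\epsilon|\le C_0A\}$, and zero elsewhere. Choose the constants so that these two sets contribute $N_0$ and $N_1$ to $n\mathbb E\pi$. Take

$$g=\pi(\epsilon)\,\frac{\mathbb 1\{|a-\epsilon|\le\zeta\}}{P(|a-\epsilon|\le\zeta\mid\epsilon)}.$$

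This moves about $N_0$ ordinary observations and $N_1$ outliers close to the fit $\Delta=Re$.

We have $\pi_0\le C/R$ and $RN_0\pi_0\le C\ell^6d$. For the outliers there are two cases.

- If $M=mA^{-\alpha}$, then $\pi_1\le C/R$ and $RN_1\pi_1\le Cd$.
- If $M=d$, then $N_1=d/\ell$ and $\pi_1\le CA^\alpha/\nu\le\nu^{-c}$.

In both cases, $\nu\mathbb E\pi^2=(N_0\pi_0+N_1\pi_1)/d\le\nu^{-\omega_2}$ for some $\omega_2>0$. Also $-1/2\le h$, $|h|\le CR\pi$ and $\mathbb E(|h|\mid\epsilon)\le C\pi$. Therefore

$$\mathbb E_{Q_e}\ln L_e\le n\mathbb E\{h\ln(1+h)\}\le C\sum_{j=0,1}N_j\ln(1+CR\pi_j)=o(d\ln\nu).$$

Since $\mathbb E_{Q_e}(\ln L_e)_-\le1$, Markov's inequality gives the bound on $L_e$ in Lemma 3 for every $\omega_1>0$.

From now on we work under $Q_e$. By (S.1), each expectation is the sum of a *null part* under $P$, a *planted part* with weight $g$, and a *correction* whose weight is at most $C\pi$ in absolute value. Consider the cylinder

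$$\Delta=\tau(Re+b),\qquad\tau=1+s/A,\qquad|s|\le4\zeta,\qquad b\perp e,\quad\|b\|\le\ell^{-2}.$$

Put $u=\mathbf x^T\Delta-\epsilon$ and $W=\sum_i\psi(u_i)z_i$. Then $\partial_s\mathcal L=D/(A\tau)$ and $\nabla_b\mathcal L=\tau W$. We show that $\mathcal L$ increases outward on every face of the cylinder.

*Step 2: the largest errors when $\alpha\ge2$.* Let $\mathcal H=\{i:|\epsilon_i|>C_0A\}$ and $n_H=nA^{-\alpha}=d\nu^{\alpha\eta/2}$. The covariates of these observations keep their null law. The matrix with rows $z_i$, $i\in\mathcal H$, has norm $O_P(\sqrt{n_H})$. Their contribution to $W-\mathbb EW$ is thus uniformly $O_P(n_H)=o_P(\sqrt{md})$.

Now fix $s=\pm4\zeta$, and let $u_i^0$ be $u_i$ at $b=0$. For $i\in\mathcal H$,

$$|\xi_i|\le\frac{C|\epsilon_i|}{1+|u_i|}\le\frac{C|\epsilon_i|}{1+|u_i^0|}\,(1+|b^Tz_i|).$$

The terms with $|\epsilon_i|>\nu$ sum to $O_P(n\nu^{1-\alpha})=O_P(d)$. Over the other indices in $\mathcal H$, the sum of $\epsilon_i^2(1+|u_i^0|)^{-2}$ has mean at most $Cn_HA^2\ln\nu/R$. By Cauchy–Schwarz, the contribution of $\mathcal H$ to $D$ is, uniformly in $b$,

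$$O_P\big(d+n_HA\sqrt{\ln\nu/R}\big)=o_P(N_1A).$$

When $\alpha<2$, take $\mathcal H$ to be empty. Let $D'$ and $W'$ be the sums over $i\notin\mathcal H$.

*Step 3: the faces $s=\pm4\zeta$.* At $b=0$, a planted outlier has $u=(a-\epsilon)+sa/A$ and $A/2\le|a|\le2C_0A$. Hence $u$ has the sign of $sa$, and $\zeta\le|u|\le9C_0\zeta$. It follows that $\operatorname{sgn}(s)\xi\ge cA$. Varying $b$ changes the mean of this term by $O(A\ell^{-2})$.

The null part and the ordinary planted observations contribute $O(m)$ to $\mathbb ED'$. For the null part, use Lemma 1 when $\alpha<2$ and $\mathbb E|\epsilon|<\infty$ otherwise. The correction contributes $O\{(N_0+N_1A)/R\}$. So (S.6) gives

$$\operatorname{sgn}(s)\,\mathbb ED'\ge cN_1A.\tag{S.7}$$

The derivative of $\xi$ in $b$, in a unit direction $v$, is at most $C(1+|\mathbf x^T\Delta|)e^{-u^2/4}|v^Tz|$. We claim that $n$ times its $j$th moment, outside $\mathcal H$, is at most $j!\,C^jMA^j$ for $j\geq2$. The correction is dominated by the null part, so there are three cases.

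- The planted part is at most $j!\,C^j(N_0+N_1A^j)$.
- For $\alpha\ge2$, the null part is at most $j!\,C^jA^{j-2}m\ln\nu$, by integrating first over $a$. Here $m\ln\nu\le A^2M$.
- For $\alpha<2$, (S.5) bounds the null part by $C^jn\mathbb E\{(1+|\mathbf x^T\Delta|)^{j-1-\alpha}|v^Tz|^j\}\le j!\,C^jnR^{j-1-\alpha}$. Use Cauchy–Schwarz if $j-1-\alpha\geq0$. Otherwise use the bound $C/R$ on the density of $\mathbf x^T\Delta$ given $z$.

The same estimates give $\operatorname{Var}D'\le CA^2M$ at $b=0$. Lemma 2 with $V=CA^2M$, $B=CA$ and $x=d$ now yields

$$\sup_b|D'-\mathbb ED'|=O_P\big(A\sqrt M+\ell^{-2}A\sqrt{Md}\big)=o_P(N_1A).$$

Together with (S.7) and Step 2, this shows that $s\,\partial_s\mathcal L>0$ on both faces with high probability.

*Step 4: the face $\|b\|=\ell^{-2}$.* Integration by parts gives $b^T\mathbb EW=\tau\|b\|^2\,n\mathbb E\psi'(u)$. The null part of $\mathbb E\psi'(u)$ equals $\mu(\|\Delta\|)/\|\Delta\|^2>0$. Planted observations have $|u|\le9C_0\zeta+2|b^Tz|$, so they contribute at least $c(N_0+N_1)$ to $n\mathbb E\psi'(u)$. The correction contributes $O\{(N_0+N_1)/R\}$. Thus

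$$b^T\mathbb EW\ge c\|b\|^2N_0=c\,\ell\,\|b\|\sqrt{md}.$$

Apply Lemma 2 to $\psi(u)v^Tz$, outside $\mathcal H$, as a function of $(s,b,v)$ with $\|v\|\le1$. Its $s$-derivative contains the factor $(a+b^Tz)/A$. This factor is at most $C(|a|/R+|b^Tz|)$ when $\alpha<2$, and at most $C(1+|u|)$ when $\alpha\ge2$. Integrate first over $a$, using $\sup_y|y|^j\varphi(y)\le j^{j/2}$. Together with $N_0+N_1\le Cm$ for the planted part, this gives $V=Cm$ and $B=C$.

So $\sup\|W'-\mathbb EW'\|=O_P(\sqrt{md})$. By Step 2, the same holds for $W$. Since $\ell\to\infty$, we get $b^TW>0$ on the whole face with high probability.

The minimum of $\mathcal L$ over the cylinder is therefore attained in its interior. Apply Lemma 3 with $\omega_1<\min(\omega_2,\eta/2)$. Under $P$, with high probability, $\mathbb B(2R)$ contains at least $\frac12\nu^{(\gamma+\eta/2)(d-1)}$ local maximizers. This exceeds $\nu^{\gamma d}$ for large $d$. ∎

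### S.5 Proofs of Proposition 2 and Theorem 3

In this section, constants do not depend on $r$.

**Proof of Proposition 2.** The integrand in (3.1) is $1-\exp(-\lambda u\psi+\lambda^2\psi^2/2)$. On $|u|\le r$ it equals $1-e^{-\lambda(2-\lambda)u^2/2}$. This is largest at $\lambda=1$, where its integral is $2r-\sqrt{2\pi}+o(1)$.

For $0\le\lambda\le2$ and $|u|>r$, the integrand lies between $0$ and $\min\{1,2u^2e^{(r^2-u^2)/2}\}$. This region therefore contributes $O(\ln r/r)$. The full integral is concave in $\lambda$ and is $o(1)$ at $\lambda=2$, so its maximum is attained in $[0,2]$. ∎

**Proof of Theorem 3(a).** For $r^2\ge3$, we have $\psi'=1$ on $(-r,r)$ and $\psi'\ge1-r^2$ elsewhere. Let $k=\lfloor n/r^3\rfloor$. By the singular value bounds and a union bound over sets $S$ of rows, with high probability

$$\mathbf X^T\mathbf X\succeq n(1-2/r)^2\mathbf I_d,\qquad\max_{|S|\le2k}\|\mathbf X_S\|^2_{\rm op}\le\big(\sqrt d+C\sqrt{k\ln(n/k)}\big)^2\le\frac{(1+\kappa)n}{2r^2}.$$

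For $\Delta\in\mathbb B(R_0)$, fewer than $k$ indices have $|\mathbf x_i^T\Delta|\ge r/2$. Otherwise $kr^2/4\le R_0^2n/r^2$, which is false for large $r$. With high probability, fewer than $k$ indices have $|\epsilon_i|\ge r/2$.

Thus, at every point of the ball, at most $2k$ residuals lie outside $(-r,r)$. The second derivative of $\mathcal L$ in any unit direction is at least $n(1-2/r)^2-(1+\kappa)n/2\ge(1-\kappa)n/4$. Given the errors, $\nabla\mathcal L(0)$ is centered normal with covariance at most $\|\epsilon\|^2\mathbf I_d$. Its norm is therefore at most $2n/r$ with high probability. For large $r$, strong convexity gives exactly one root in the ball. ∎

**Proof of Theorem 3(b).** Put $\delta=\kappa/r^2$ and $q=t/r$. We pass to mean-shift variables, as in She and Owen (2011), by the duality of Toland (1978).

*Step 1: duality.* The function $\Gamma(u)=u^2/2-\rho(u)$ is convex and $C^1$. It vanishes on $[-r,r]$, and elsewhere it equals $s-1+e^{-s}$ with $s=(u^2-r^2)/2$. Let $\Gamma^*$ be its convex conjugate. For $g\in\mathbb R^n$ and $u=\epsilon-\mathbf X\Delta$, set

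$$J(\Delta,g)=\tfrac12\|u\|^2-r\,g^Tu+\sum_i\Gamma^*(rg_i),\qquad F(g)=\min_\Delta J(\Delta,g).$$

Then $\mathcal L(\Delta)=\min_gJ(\Delta,g)$. The unique minimizer is $g(\Delta)=\Gamma'(u)/r$, which is continuous in $\Delta$.

Suppose $g$ is a local minimizer of $F$, and let $\Delta$ minimize $J(\cdot,g)$. Then $g$ locally minimizes the convex function $J(\Delta,\cdot)$, so $g=g(\Delta)$. For $\Delta'$ near $\Delta$,

$$\mathcal L(\Delta')\ge F(g(\Delta'))\ge F(g)=\mathcal L(\Delta).$$

So distinct local minimizers of $F$ give distinct local minimizers of $\mathcal L$.

Let $\Pi$ be the hat matrix and $\hat\epsilon=(\mathbf I_n-\Pi)\epsilon$. The minimizing $\Delta$ satisfies $\mathbf X\Delta=\Pi(\epsilon-rg)$. Up to a constant,

$$F(g)=\sum_if_i(g_i)-\frac{r^2}2g^T(\Pi-\delta\mathbf I_n)g,\qquad f_i(v)=\Gamma^*(rv)-r\hat\epsilon_iv-\frac{\kappa v^2}2.\tag{S.8}$$

*Step 2: double wells.* Put $w_i=r\hat\epsilon_i-r^2$ and $G_r(v)=\Gamma^*(rv)-r^2v$, so that $f_i(v)=G_r(v)-w_iv-\kappa v^2/2$. For $v\ge0$,

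$$G_r(v)=\sup_{y\ge0}\{vy-\Gamma(r+y/r)\}\ \uparrow\ G(v)\qquad(r\to\infty),$$

where $G(v)=v+(1-v)\ln(1-v)$ on $[0,1]$ and $G=\infty$ on $(1,\infty)$.

The function $G(v)/v-\kappa v/2=\sum_{j\ge2}v^{j-1}/\{j(j-1)\}-\kappa v/2$ is strictly convex on $[0,1]$. Its slope is $(1-\kappa)/2<0$ at zero and is infinite at one. Let $v_*\in(0,1)$ be its minimizer and $w_*$ its minimum. Then $G(v)-w_*v-\kappa v^2/2$ is nonnegative and vanishes only at $0$ and $v_*$. Let $h_*>0$ be its value at $v_*/2$.

Put $\zeta=h_*/120$ and $\mathcal B=\{i:|w_i-w_*|\le\zeta\}$. For large $r$ and $i\in\mathcal B$,

$$f_i(0)=0,\qquad f_i(v_*)\le\zeta,\qquad f_i(v_*/2)\ge h_*-2\zeta,\qquad\inf f_i\ge-4\zeta.\tag{S.9}$$

On $[0,3]$, the last bound follows from monotone convergence and compactness. Outside $[0,3]$, it follows from $\Gamma^*(rv)\ge r^2v^2/2$.

*Step 3: coercivity and weak interaction.* We have

$$\Gamma^*(rv)\ge r^2\max(|v|,v^2/2)\ge(r^2-2\kappa)|v|+\kappa v^2.$$

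With $e_i=(r|\hat\epsilon_i|-r^2+3\kappa)_+$ and $N(g)=\|g\|_1+\|g\|_2^2$, this gives

$$\sum_if_i(g_i)\ge N(g)/4-\sum_ie_i^2.$$

The vector $\hat\epsilon$ is rotation invariant, and $\|\hat\epsilon\|^2/n\to1-\delta$. Its empirical distribution therefore converges in probability, with second moments, to $N(0,1-\delta)$. Under this limit, $r\hat\epsilon_i-r^2$ has density at most $2qe^{-w}$ at $w$. On bounded sets, the density is asymptotic to $qe^{-w-\kappa/2}$ as $r\to\infty$. So with high probability $|\mathcal B|\asymp qn$ and $\sum_ie_i^2\le Cqn$. Hence there is a constant $L=L(\kappa)$ such that

$$\sum_if_i(g_i)\le6\zeta|\mathcal B|\quad\Longrightarrow\quad N(g)\le Lqn/2.\tag{S.10}$$

Since $\Pi$ is a uniformly random projection, $P(|v^T\Pi v-d/n|>x)\le2e^{-cnx^2}$ for each unit vector $v$. Let $k=\lceil qn\rceil$. Nets and a union bound show that, with high probability, every principal submatrix of $\Pi-\delta\mathbf I_n$ of size at most $2k$ has norm at most $\tau=C\sqrt{q\ln(1/q)}$. Splitting $g$ into blocks of $k$ coordinates, in decreasing order of magnitude, gives

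$$|g^T(\Pi-\delta\mathbf I_n)g|\le\tau\big(\|g\|_2+\|g\|_1/\sqrt k\big)^2.$$

Note that $r^2\tau\to0$ as $r\to\infty$. So for large $r$, the interaction term in (S.8) is at most $\zeta|\mathcal B|/2$ in absolute value on $\mathcal D=\{N(g)\le Lqn\}$.

*Step 4: a local minimizer near each pattern.* For $\sigma\subset\mathcal B$, let

$$n_\sigma(g)=\#\{i\in\sigma:g_i<v_*/2\}+\#\{i\in\mathcal B\setminus\sigma:g_i>v_*/2\}.$$

This function is lower semicontinuous. In the manner of Ekeland (1974), let $g$ minimize $F+(h_*/2)n_\sigma$ over the compact set $\mathcal D$.

Compare $g$ with the vector that equals $v_*$ on $\sigma$, equals zero on $\mathcal B\setminus\sigma$, and minimizes $f_i$ in each other coordinate. That vector lies in $\mathcal D$ by (S.9) and (S.10). The comparison gives

$$\sum_if_i(g_i)+\frac{h_*}2n_\sigma(g)\le\sum_i\min f_i+6\zeta|\mathcal B|.$$

Hence $n_\sigma(g)\le|\mathcal B|/10$. Since $\min f_i\le0$, (S.10) also gives $N(g)\le Lqn/2$.

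Suppose that $g_i=v_*/2$ for some $i\in\mathcal B$. By (S.9), moving $g_i$ to $0$ or to $v_*$ lowers $F$ by at least $h_*-3\zeta-r^2\tau>h_*/2$, on average over the two moves. Both moves stay in $\mathcal D$ for large $n$, and each raises $n_\sigma$ by at most one. This contradicts minimality. Therefore $n_\sigma$ is constant near $g$, and $g$ is a local minimizer of $F$.

A given $g$ can arise from at most $\sum_{j\le|\mathcal B|/10}\binom{|\mathcal B|}j\le2^{|\mathcal B|/2}$ patterns $\sigma$. We thus obtain at least $2^{|\mathcal B|/2}\ge\exp(c\,tn/r)$ local minimizers. Finally, $\mathbf X\Delta=\Pi(\epsilon-rg)$ gives $\|\Delta\|\le C(\sqrt\delta+r\sqrt{Lq})<R_0$ for large $r$. ∎
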